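# Exact second-order necessary conditions with equality constraints: algebraic unsolvability for analytic data and undecidability for smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A necessary optimality condition is *exact* if every Taylor polynomial satisfying it belongs to some problem with a local minimizer at the given point. For equality constrained problems the classical conditions are exact at first order, and also at second order when the constraints are regular. We prove two impossibility results when regularity is dropped.

For polynomial and for analytic problems with 28 variables and 25 constraints, the exact second-order condition is not semialgebraic. On an explicit segment of quadratic data it holds precisely when the period ratio of an elliptic curve is the quotient of an even by an odd integer, hence on a countable dense set.

For problems with 28 constraints and arbitrarily many variables, the exact condition is undecidable in every class of data between the polynomials and $C^{1,1}$. Both results extend to all higher orders, and to vector problems ordered by a closed convex cone with nonempty interior other than the whole space.

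*Key words:* Necessary optimality conditions, Equality constraints, Abnormal problems, Algebraic unsolvability, Hilbert's tenth problem.

*Math. Subject Classification:* 90C46, 90C30, 90C29, 14P25, 03D35.

## 1 Introduction

We study necessary optimality conditions for the problem

$$f(x)\to\min\nolimits_C,\qquad h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^q$, and $C\ne\mathbb R^m$ is a closed convex cone with nonempty interior. Until Section 5 we take $m=1$ and $C=\mathbb R_+$.

Ginchev, Guerraggio and Rocca [16] give first-order conditions for cone constrained $C^{0,1}$ problems. Under a constraint qualification they reverse their sufficient condition, and they observe on $f(x)=x^3$ that their necessary condition cannot be reversed. They also set out a programme: to obtain higher-order conditions for $C^{k,1}$ data, and to include equality constraints.

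Their example leaves room for a weaker reversal. The derivative of $x^3$ at zero is also that of $x^2$, which does have a minimizer there. A necessary condition admitting such a reversal is called exact in Section 2. It is the strongest condition of its order, and so the natural goal of the programme. We show that this goal is out of reach already at second order.

- In Section 3 we construct a segment of quadratic data with $n=28$ and $q=25$. The points of the segment that are Taylor polynomials of analytic problems at a minimizer form a countable dense set, which we determine. Hence no formula built from polynomial inequalities in the derivatives, with quantifiers over multipliers and directions, is exact for analytic or polynomial problems.
- In Section 4 we show that for $q=28$ and variable $n$ no algorithm tests the exact condition. This holds simultaneously for polynomial, analytic, $C^\infty$, $C^2$ and $C^{1,1}$ data.

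All our examples are abnormal, with $h'(0)=0$. Section 5 treats higher orders and vector objectives.

Second-order conditions at abnormal points have been developed by Avakov [6], Agrachev [1], Arutyunov [4, 5], and Avakov, Arutyunov, Karamzin [7]. In [4] the gap to the sufficient conditions is shown to be minimal for 2-normal constraints. Our results show that no semialgebraic or computable refinement can be exact for all analytic problems. The question whether a local problem of analysis splits the jet spaces into semialgebraic sets is due to Arnold [3], who answered it negatively for Lyapunov stability. Local minimality of a *given* polynomial problem is a different matter: it is NP-hard, see Ahmadi, Zhang [2], but decidable. The closest negative result known to us is that of Franek, Krčál [14] on zeros that persist under uniformly small continuous perturbations. The removal of isolated zeros by perturbations of prescribed regularity is studied by Coffman, Lebl [13].

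Several ideas in the proofs come from elsewhere. Blowing up a degenerate zero is standard in bifurcation theory [11]. The two sides of a divisor are compared in Mostowski's example of sets not separable by a polynomial [20]. The influence of isogenies on real algebraic approximation appears in Bochnak, Kucharz [10]. The encoding of Diophantine equations by Whitehead products is due to Čadek, Krčál, Matoušek, Vokřínek, Wagner [12], and squares of characteristic classes are used for undecidability by Manin, Weinberger [19].

## 2 Concepts of exactness and the classical cases

The reference point is $x^0=0$, and minimizers are local unless stated otherwise. A *$k$-jet* is a polynomial map $(f,h)$ of degree at most $k$ vanishing at $0$. A *completion* of it is a map $(\tilde f,\tilde h)=(f,h)+o(\|x\|^k)$, defined near $0$.

**Definition 1** *A $k$-jet is* admissible *in a class $\mathcal F$ of maps if $0$ is a minimizer of problem (1) for some completion in $\mathcal F$. A* necessary condition *of order $k$ for $\mathcal F$ is a set of $k$-jets containing the admissible ones. It is* exact *if it contains no others.*

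The conditions in common use consist of polynomial equations and inequalities in the derivatives, with quantifiers over multipliers, directions and subspaces. By the Tarski–Seidenberg theorem [8] they are semialgebraic for fixed $n,q,k$, and they can be tested by an algorithm on rational jets.

**Proposition 1** *Let $\mathcal F$ contain the polynomial maps and be contained in $C^{1,1}$. The Fritz John condition is exact for $1$-jets. The classical second-order condition is exact among $2$-jets with $h'(0)$ surjective.*

**Proof** Necessity is classical, so we only construct completions.

$1^0$. Let $f,h$ be linear and $\lambda_0f+\langle\lambda,h\rangle=0$, with $(\lambda_0,\lambda)\ne0$. If $\lambda_0\neq0$, then $f$ vanishes on the feasible set. If $\lambda_0=0$, then $h(x)+\|x\|^2\lambda$ vanishes only at $0$.

$2^0$. The classical condition says that some $L=f+\langle\lambda,h\rangle$ is a quadratic form, nonnegative on $\ker h'(0)$. Let $P$ be the projection onto this kernel. Then $L(x)-L(Px)=\langle Bx,h'(0)x\rangle$ for some linear map $B$. The polynomial

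$$\tilde f(x)=L(Px)+\langle Bx-\lambda,h(x)\rangle$$

equals $f+O(\|x\|^3)$ and is nonnegative where $h=0$. $\square$

From here on $f$ and the components of $h$ are quadratic forms. We say that $\tilde h$ *admits descent* if it has nonzero zeros $x^j\to0$ with $\limsup_j f(x^j)/\|x^j\|^2<0$. In that case $0$ is not a minimizer on $\tilde h^{-1}(0)$ of any $\tilde f=f+o(\|x\|^2)$.

## 3 Second-order conditions for analytic problems

Let $\mathbb H$ be the quaternions. We identify $\mathbb R^3$, with basis $e_1,e_2,e_3$, with the imaginary quaternions. The plane spanned by $e_1,e_2$ is called horizontal and is identified with $\mathbb C$. The variables are

$$x=(a,y,b_1,\dots,b_6)\in\mathbb R^3\times\mathbb R\times\mathbb H^6=\mathbb R^{28}.$$

For $0<\kappa<1$ let $h_\kappa$ consist of the following $18+4+3$ quadratic forms:

$$
\begin{gathered}
\operatorname{Im}(b_j\bar a),\qquad j=1,\dots,6,\\
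\|b_1\|^2+\|b_2\|^2-\|a\|^2,\qquad \kappa\|b_1\|^2+\|b_3\|^2-\|a\|^2,\\
\|b_4\|^2+\|b_5\|^2-\|a\|^2,\qquad \tfrac12\|b_4\|^2+\|b_6\|^2-\|a\|^2,\\
y\,a .
\end{gathered} \tag{2}
$$

The objective is

$$f(x)=\langle a+b_1+b_6,\;a_1e_1-a_2e_2\rangle+2\langle b_2,e_1\rangle a_2-a_3^2+y^2. \tag{3}$$

Suppose the first 22 forms vanish. If $a=0$, then all $b_j=0$. If $a\neq0$, then $b_j=z_ja$, where $z$ belongs to the compact surface

$$X=\{z\in\mathbb R^6\mid z_1^2+z_2^2=\kappa z_1^2+z_3^2=z_4^2+z_5^2=\tfrac12z_4^2+z_6^2=1\}.$$

In the latter case $f(x)=Q_z(a)+y^2$, where

$$Q_z(a)=\operatorname{Re}\big(\overline{u(z)}\,(a_1+ia_2)^2\big)-a_3^2,\qquad u(z)=1+z_6+z_1+iz_2 .$$

Since $|z_1+iz_2|=1$ and $0<|z_6|\le1$, the function $u$ has no zeros on $X$. Let $\ell(z)$ be the horizontal line through the square roots of $u(z)$. The form $Q_z$ is positive definite on $\ell(z)$ and negative definite on $\ell(z)^\perp$.

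The surface $X$ is the real locus of a product $Y=E\times E'$ of two projective elliptic curves, with affine coordinates $(z_1,z_2,z_3)$ and $(z_4,z_5,z_6)$. Put

$$I(\kappa)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\kappa\sin^2\theta}},\qquad \tau=\tau(\kappa)=\frac{I(1-\kappa)}{I(\kappa)} .$$

The function $\tau$ is a homeomorphism of $(0,1)$ onto $(0,\infty)$. The Jacobi functions $(\operatorname{sn},\operatorname{cn},\operatorname{dn})$, see [22, Chapter XXII], give isomorphisms compatible with complex conjugation,

$$E\cong\mathbb C/(\mathbb Z+i\tau\mathbb Z),\qquad E'\cong\mathbb C/(\mathbb Z+i\mathbb Z).$$

The real locus of $E$ has two ovals, $O_0=\{z_3>0\}$ and $O_1=\{z_3<0\}$. They are the images of $\mathbb R$ and $\mathbb R+i\tau/2$. Likewise $E'$ has ovals $O'_0=\{z_6>0\}$ and $O'_1=\{z_6<0\}$.

Thus $X$ is the union of four tori $O_\mu\times O'_\nu$. A class in $H^1(X;\mathbb Z/2)$ is determined by its values $\alpha_{\mu\nu}$ and $\beta_{\mu\nu}$ on the loops $O_\mu\times\{\text{point}\}$ and $\{\text{point}\}\times O'_\nu$ of these tori. The first Stiefel–Whitney class $w_1(\ell)$ of the line bundle $\ell$ is the winding number of $u$ modulo 2. Its values are

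$$\alpha_{\mu\nu}=\nu,\qquad\beta_{\mu\nu}=0. \tag{4}$$

A divisor $\Gamma$ on $Y$ is *real* if it is invariant under conjugation. It then defines a real line bundle on $X$, whose class $w(\Gamma)\in H^1(X;\mathbb Z/2)$ we call *algebraic*. For generic $p'$, the value of $w(\Gamma)$ on $O_\mu\times\{p'\}$ is the parity of the number of points of $\Gamma\cdot(E\times\{p'\})$ on this loop, counted with multiplicity. The same holds with the factors interchanged.

**Lemma 1** *The class $w_1(\ell)$ is algebraic if and only if $\tau=d/d'$ for an even integer $d$ and an odd integer $d'$.*

**Proof** The real homomorphisms $\varphi:E'\to E$ are the multiplications by integers $d$ such that $d=d'\tau$ for some $d'\in\mathbb Z$, the case $d=d'=0$ included. Such a map sends $O'_\nu$ to $O_{d'\nu\bmod2}$ with degree $d$. Hence its graph $\Gamma_\varphi\subset E\times E'$ has the class

$$\alpha_{\mu\nu}=1+\mu+d'\nu,\qquad\beta_{\mu\nu}=d\,(1+\mu+d'\nu)\pmod 2 .$$

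Real divisors pulled back from $E$ add an arbitrary function of $\mu$ to $\alpha_{\mu\nu}$. Those pulled back from $E'$ add an arbitrary function of $\nu$ to $\beta_{\mu\nu}$.

Every algebraic class arises in this way. Indeed, let $\Gamma$ be real. Its restrictions to the fibres $E\times\{p'\}$, summed in the group $E$, define a real morphism $E'\to E$. This is a homomorphism $\varphi$ followed by a translation. The line bundle of $\Gamma-\Gamma_\varphi$ then has the same restriction to all these fibres. By the seesaw theorem [21, §5] it is the product of the pullbacks of its restrictions to $E\times\{0\}$ and $\{0\}\times E'$. The isomorphism is unique up to a scalar, so it can be chosen real.

Consequently (4) is algebraic exactly when $d'$ can be taken odd and $d$ even. $\square$

A function on $X$ is *regular* if it is a quotient of real polynomials whose denominator has no zeros on $X$. The next lemma is where analyticity enters.

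**Lemma 2** *Let $\rho:(-\varepsilon,\varepsilon)\times X\to\mathbb R^2$ be analytic, with regular Taylor coefficients in $t$ at $t=0$. Suppose $\rho(t,z)\neq0$ for $t\ne0$. Let $W_\pm(\gamma)$ be the winding number of $\rho(\pm t,\cdot)$, $t>0$, along a loop $\gamma$. Then the class $W_++W_-\pmod2$ is algebraic.*

**Proof** $1^0$. The Łojasiewicz inequality [18] gives $\|\rho(t,z)\|\ge c|t|^N$ for small $t$, uniformly on $X$. We may therefore replace $\rho$ by its Taylor polynomial of degree $N$ in $t$. Next we clear denominators with a positive polynomial and divide by the highest power of $t$ dividing $\rho$. Finally we rotate $\mathbb R^2$ so that neither component is identically zero. None of these steps changes $W_\pm$ for small $t$.

Now $\rho_1,\rho_2$ are real polynomial functions on the smooth complex threefold $Y^\circ\times\mathbb C$, where $Y^\circ\supset X$ is the affine part of $Y$. They do not both vanish identically on $\{t=0\}$. Write

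$$\operatorname{div}\rho_j=\Delta+\Delta_j,\qquad j=1,2,$$

with effective divisors such that $\Delta_1,\Delta_2$ have no common component. The intersection $\Delta_1\cdot\Delta_2$ is a cycle of dimension one. Its components contained in $\{t=0\}$, with their multiplicities, define a real divisor $\Gamma$ on $Y$. The other components meet $\{t=0\}$ in a finite set $F$. We show that $w(\Gamma)=W_++W_-$.

$2^0$. Let $\gamma=O_\mu\times\{p'\}$. Moving $p'$ along its oval, we may assume that $E\times\{p'\}$ misses $F$ and that $\rho(0,\cdot)$ has only finitely many zeros on this curve. On a thin real annulus $\gamma\times[-t,t]$, the map $\rho$ then has finitely many zeros, all on the middle circle. The sum of their indices is $\pm(W_+(\gamma)-W_-(\gamma))$.

Near a point $p$ of the middle circle write $\rho_j=g\,r_j$, where $g,r_1,r_2$ are real local equations of $\Delta,\Delta_1,\Delta_2$. On a punctured neighbourhood of $p$ in the annulus, $g$ has no zeros and hence has constant sign. So $\rho$ and $(r_1,r_2)$ have the same index at $p$.

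This index is congruent modulo 2 to the complex multiplicity of $(r_1,r_2)$ on $E\times\{p'\}\times\mathbb C$ at $p$, because the nonreal preimages of a small real regular value occur in conjugate pairs. Since $p\notin F$, associativity of intersection products [15] identifies that multiplicity with the multiplicity of $p$ in $\Gamma\cdot(E\times\{p'\})$.

Summing over $p$ gives $w(\Gamma)(\gamma)=W_+(\gamma)+W_-(\gamma)$ modulo 2. Interchanging $E$ and $E'$ proves the same for the remaining basic loops. $\square$

**Lemma 3** *Let $\sigma(z,a)\in a^\perp\setminus\{0\}$ be defined and continuous for $z\in X$ and unit vectors $a\perp\ell(z)$. Along any loop in $X$, the winding numbers $W_\pm$ of $\sigma(\cdot,\pm e_3)$ add up to the winding number of $u$.*

**Proof** Let $z(\theta)$, $0\le\theta\le1$, be the loop, and choose a continuous unit vector $l(\theta)\in\ell(z(\theta))$. Its argument increases by $\pi W$, where $W$ is the winding number of $u$. For $\phi\in\mathbb R$ put

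$$a(\theta,\phi)=\cos\phi\;e_3+\sin\phi\;e_3\times l(\theta),\qquad S(\theta,\phi)=\langle\sigma,l\rangle+i\langle\sigma,a\times l\rangle,$$

with $\sigma$ evaluated at $(z(\theta),a(\theta,\phi))$. Since $l$ and $a\times l$ form a basis of $a^\perp$, we have $S\neq0$. Let $\psi$ be a continuous argument of $S$, and put $D(\phi)=\psi(1,\phi)-\psi(0,\phi)$. We claim that $D(0)=D(\pi)$.

$1^0$. If $l(1)=l(0)$, then $D$ is continuous with values in $2\pi\mathbb Z$, hence constant.

$2^0$. If $l(1)=-l(0)$, then $S(1,\phi)=-S(0,-\phi)$. So $\psi(1,\phi)=\psi(0,-\phi)+c$ for a constant $c$. The increment of $\psi$ over a period in $\phi$ does not depend on $\theta$. By this identity it equals its own negative, so it is zero. Therefore $D(\pi)=c=D(0)$.

In complex notation $S=\sigma\bar l$ at $\phi=0$, and $S=\bar\sigma l$ at $\phi=\pi$. The claim thus reads $2\pi W_+-\pi W=\pi W-2\pi W_-$. $\square$

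We can now prove the principal result.

**Theorem 1 (Analytic problems)** *Let $h_\kappa$ and $f$ be given by (2) and (3), with $0<\kappa<1$.*

**(Existence)** *Suppose $\tau(\kappa)$ is the quotient of an even by an odd integer. Then for every $k$ there is a polynomial map $R=o(\|x\|^k)$ such that $f(x)>0$ at every zero $x\neq0$ of $h_\kappa+R$.*

**(Nonexistence)** *For every other $\kappa$, each analytic map $\tilde h=h_\kappa+o(\|x\|^2)$ admits descent.*

**(Smooth Data)** *For every $\kappa$ there is a $C^\infty$ map $R$, with zero Taylor series at $0$, such that $f(x)>0$ at every zero $x\ne0$ of $h_\kappa+R$.*

**Proof of Existence** By Lemma 1, $w_1(\ell)=w(\Gamma)$ for a real divisor $\Gamma$. We first approximate $\ell$ algebraically by a standard argument, compare [9, Chapter 13].

Adding twice a sufficiently ample real divisor, we may assume that $\Gamma$ is very ample. It defines a regular map $X\to\mathbb{RP}^N$. The pullback $\Lambda\subset X\times\mathbb R^{N+1}$ of the tautological bundle has the class $w_1(\ell)$, so it is topologically isomorphic to $\ell$. Hence there are linear maps $A(z):\mathbb R^{N+1}\to\mathbb R^2$, continuous in $z$, which send $\Lambda_z$ onto $\ell(z)$.

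Replace $A$ by a polynomial approximation so close that $A(z)\Lambda_z$ is still a horizontal line on which $Q_z$ is positive definite. The orthogonal projection $\Pi(z)$ onto $\Lambda_z$ is regular. Clearing denominators in $A\Pi A^T$, we obtain a polynomial $2\times2$ matrix $M$ such that

$$M(z)\text{ has rank one and }Q_z\text{ is positive definite on its range},\qquad z\in X. \tag{5}$$

Put $z_j=\langle b_j,a\rangle/\|a\|^2$. Let the first 22 components of $R$ be zero, and let the last three be

$$\|a\|^{2r}\big(M(z)e_1+a\times M(z)e_2\big). \tag{6}$$

For large $r$ this is a polynomial in $x$, and it is $o(\|x\|^k)$.

Let $x\ne0$ be a zero of $h_\kappa+R$. If $a=0$, then all $b_j=0$ and $f(x)=y^2>0$.

If $a\ne0$, then $z\in X$. Let $l$ span the range of $M(z)$. Then (6) equals $c\,l+c'a\times l$ with $(c,c')\neq(0,0)$, and the last constraint reads

$$ya+c\,l+c'a\times l=0 .$$

So the vectors $a,l,a\times l$ are linearly dependent, which forces $a$ to be parallel to $l$. By (5), $f(x)=Q_z(a)+y^2>0$. $\square$

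**Proof for Smooth Data** Take for $M(z)$ the orthogonal projection onto $\ell(z)$, extended to a smooth matrix function with compact support in $\mathbb R^6$. It satisfies (5). In (6) replace $\|a\|^{2r}$ by $\exp(-1/\|a\|^2)$, and put $R=0$ for $a=0$.

On bounded sets, each derivative of the bracket in (6) grows at most like a power of $1/\|a\|$. Hence $R$ is smooth, with all derivatives zero at $a=0$. The preceding argument applies unchanged. $\square$

**Proof of Nonexistence** Suppose that an analytic $\tilde h=h_\kappa+o(\|x\|^2)$ does not admit descent. By Lemma 1 it suffices to show that $w_1(\ell)$ is algebraic.

Consider the points

$$x=t\,(a,y,\zeta_1a,\dots,\zeta_6a),\qquad\|a\|=1,\quad\zeta\in\mathbb H^6, \tag{7}$$

where $t$ is small and of either sign. The map $t^{-2}\tilde h(x)$ extends analytically to $t=0$, and its Taylor coefficients in $t$ are polynomials in $(a,y,\zeta)$. At $t=0$ it equals $(G(\zeta),ya)$. Here $G:\mathbb H^6\to\mathbb R^{22}$ consists of the $\operatorname{Im}\zeta_j$ and the four functions

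$$\|\zeta_1\|^2+\|\zeta_2\|^2-1,\quad\kappa\|\zeta_1\|^2+\|\zeta_3\|^2-1,\quad\|\zeta_4\|^2+\|\zeta_5\|^2-1,\quad\tfrac12\|\zeta_4\|^2+\|\zeta_6\|^2-1 .$$

We have $G^{-1}(0)=X$, and $G'(z)$ is surjective for $z\in X$.

For $z\in X$ substitute $\zeta=z+G'(z)^T\eta$, with $\eta\in\mathbb R^{22}$. We require that the first 22 components of $t^{-2}\tilde h(x)$ vanish, and that the vector of the last three be orthogonal to $a$. These are 23 equations for $(\eta,y)$. At $t=0$ they have the solution $(0,0)$, with invertible Jacobian $\operatorname{diag}(G'(z)G'(z)^T,1)$.

By the implicit function theorem and compactness, they have a unique small solution $(\eta,y)(t,z,a)$ for $|t|<\varepsilon$, and it is analytic. Its Taylor coefficients in $t$ are found recursively by inverting this Jacobian. They are therefore polynomials in $(z,a)$ divided by powers of $\det(G'(z)G'(z)^T)$.

Let $\sigma(t,z,a)\in a^\perp$ be the vector of the last three components of $t^{-2}\tilde h(x)$ at this solution. The point (7) does not change when $t,a,y$ all change sign. Uniqueness thus gives

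$$\sigma(-t,z,-a)=\sigma(t,z,a). \tag{8}$$

If $\sigma(t,z,a)=0$ with $t\ne0$, then (7) is a zero of $\tilde h$, and $f(x)=t^2(Q_z(a)+O(t))$ there. On the compact set $\{(z,a)\mid\|a\|=1,\ a\perp\ell(z)\}$ the function $Q_z(a)$ is negative. Since $\tilde h$ does not admit descent, $\sigma$ has no zeros on this set for small $t\ne0$.

In particular Lemma 2 applies to $\rho(t,z)=\sigma(t,z,e_3)$, so the class $W_++W_-$ is algebraic. By (8), $\rho(-t,z)=\sigma(t,z,-e_3)$. Lemma 3, applied to $\sigma(t,\cdot,\cdot)$ for one small $t>0$, identifies this class with $w_1(\ell)$. $\square$

The last part of the theorem shows that analytic problems obey second-order necessary conditions which $C^\infty$ problems violate. For smooth data we need a different obstruction.

## 4 Second-order conditions for $C^{1,1}$ problems

We start from systems of equations with integer coefficients,

$$\sum_{1\le i<j\le r}a^{l}_{ij}\,n_in_j=c_l,\qquad l=1,\dots,r'. \tag{9}$$

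By Matiyasevich's theorem, their solvability in integers is undecidable [12, Lemma 2.1].

Identify $\mathbb R^5$ with the traceless Hermitian $2\times2$ quaternionic matrices $\xi$, normed so that $\xi^2=\|\xi\|^2I$. Let $V\cong\mathbb R^{10}$ be the space of skew-Hermitian ones, with scalar product $\operatorname{Re}\operatorname{tr}(v^*v')$. The operator

$$T_\xi v=\tfrac12(\xi v+v\xi)$$

is self-adjoint on $V$ and depends linearly on $\xi$.

Each $\xi\in S^4$ equals $2\theta\theta^*-I$ for a unit vector $\theta\in\mathbb H^2$. Conjugating $\xi$ to $\operatorname{diag}(1,-1)$, we find

$$V_\xi:=\ker(I-T_\xi)=\{\theta c\theta^*\mid c\in\operatorname{Im}\mathbb H\}.$$

These spaces form a bundle $\mathcal V$ of rank three over $S^4$. The map $\theta\mapsto(2\theta\theta^*-I,\theta i\theta^*)$ identifies its sphere bundle with $S^7/S^1=\mathbb{CP}^3$. The projection $\pi:\mathbb{CP}^3\to S^4$ is the twistor fibration.

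By the Gysin sequence, $\pi^*$ is an isomorphism on $H^4(\cdot\,;\mathbb Z)$. We fix generators $\chi\in H^2(\mathbb{CP}^3;\mathbb Z)$ and $\omega\in H^4(S^4;\mathbb Z)$ with $\pi^*\omega=\chi^2$. For the standard topology used below see [17].

**Lemma 4** *Let $P$ be a finite complex of dimension at most four, and let $\varphi:P\to S^4$ be continuous. Then $\varphi^*\mathcal V$ has a nowhere zero continuous section if and only if $\varphi^*\omega$ is the square of an element of $H^2(P;\mathbb Z)$.*

**Proof** Such a section amounts to a map $\psi:P\to\mathbb{CP}^3$ with $\pi\psi=\varphi$. If $\psi$ exists, then $\varphi^*\omega=(\psi^*\chi)^2$.

Conversely, let $\varphi^*\omega=c^2$. Since $\dim P\le4$, we have $c=\psi^*\chi$ for some $\psi:P\to\mathbb{CP}^3$. By Hopf's theorem, pulling back $\omega$ is a bijection from the homotopy classes of maps $P\to S^4$ onto $H^4(P;\mathbb Z)$. So $\pi\psi$ is homotopic to $\varphi$, and $\varphi$ lifts too. $\square$

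Put $\Sigma=S^4\times S^9\subset\mathbb R^{15}$. The pullback of $\mathcal V$ to $\Sigma$ is also denoted by $\mathcal V$.

**Lemma 5** *From a system (9) one can compute points $p_1,\dots,p_N\in\mathbb Q^{15}$, with convex hull $D$, and a compact semialgebraic set $Z\subset\Sigma\cap\operatorname{int}D$, with the following properties. If (9) is solvable, then $\mathcal V$ has a nowhere zero continuous section over $\Sigma\cap D$. If (9) is unsolvable, then it has none over $Z$.*

**Proof** $1^0$. To a wedge of $r$ two-spheres attach $r'$ four-cells, the $l$-th one by the sum of Whitehead products $\sum_{i<j}a^l_{ij}[\iota_i,\iota_j]$. With suitable orientations, the resulting complex $P$ has bases $\alpha_i$ of $H^2(P;\mathbb Z)$ and $\beta_l$ of $H^4(P;\mathbb Z)$ such that

$$\alpha_i^2=0,\qquad\alpha_i\alpha_j=\sum_la^l_{ij}\beta_l\quad(i<j).$$

Choose $\varphi:P\to S^4$ with $\varphi^*\omega=2\sum_lc_l\beta_l$. The equation $(\sum_i n_i\alpha_i)^2=\varphi^*\omega$ is exactly (9). By Lemma 4, $\varphi^*\mathcal V$ has a nowhere zero section if and only if (9) is solvable.

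Up to homotopy, $P$ is a four-dimensional finite simplicial complex, and $\varphi$ is a simplicial map to the boundary of a fixed rational simplex around $0\in\mathbb R^5$, followed by radial projection. For given simplicial data and cocycles, the cohomological properties above can be checked by integer linear algebra. Enumerating all such data therefore finds $P$ and $\varphi$.

$2^0$. Send the $j$-th vertex of $P$ to $(1,j,\dots,j^9)\in\mathbb R^{10}$, extend linearly on simplices, and project radially. Any ten of these vectors are independent, so this embeds $P$ in $S^9$. Together with $\varphi$ it embeds $P$ as a semialgebraic set $Z\subset\Sigma$. Over $Z$ the bundle $\mathcal V$ is $\varphi^*\mathcal V$.

Compute a semialgebraic triangulation of $\Sigma$ in which $Z$ is a subcomplex [8, Chapter 5]. Let $U$ be the open star of $Z$ in the barycentric subdivision. It deformation retracts onto $Z$. Hence $\mathcal V$ has a nowhere zero section over $U$ if it has one over $Z$.

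$3^0$. Since $\Sigma$ lies on a sphere, $\Sigma\cap\operatorname{conv}Z=Z$. So the compact set $\Sigma\setminus U$ is disjoint from $\operatorname{conv}Z$. There is therefore a polytope $D$ with rational vertices such that $Z\subset\operatorname{int}D$ and $\Sigma\cap D\subset U$. Both inclusions are decidable by the Tarski–Seidenberg theorem, so $D$ is found by enumeration. $\square$

With these points define a problem in the variables

$$x=(s,\xi,w,y,v)\in\mathbb R\times\mathbb R^5\times\mathbb R^{10}\times\mathbb R^N\times V.$$

Its objective is $f(x)=\|v\|^2-s^2$. Its $3+15+10=28$ constraints are

$$h(x)=\Big(\|\xi\|^2-s^2,\ \ \|w\|^2-s^2,\ \ \|y\|^2-s^2,\ \ \sum_jy_j^2p_j-s\,(\xi,w),\ \ sv-T_\xi v\Big). \tag{10}$$

All are quadratic forms with rational coefficients.

**Theorem 2 ($C^{1,1}$ problems)** *Let $f$ and $h$ be computed from a system (9) as above.*

**(Existence)** *If (9) is solvable in integers, then for every $k$ there is a polynomial map $R=o(\|x\|^k)$ such that $f(x)>0$ at every zero $x\ne0$ of $h+R$.*

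**(Nonexistence)** *If (9) is unsolvable, then each $C^{1,1}$ map $\tilde h=h+o(\|x\|^2)$ admits descent.*

**Proof of Existence** Approximate the section from Lemma 5 by a polynomial map $g:\mathbb R^{15}\to V$. If the approximation is close enough, the projection of $g(p)$ onto the fibre $\mathcal V_p$ is nonzero for all $p\in\Sigma\cap D$. Let the first 18 components of $R$ be zero and the last ten be $s^dg(\xi/s,w/s)$, where $d>\max(k,\deg g)$.

Suppose $h+R$ has a zero with $s\ne0$. The first 18 equations give $p=(\xi,w)/s\in\Sigma\cap D$. The last ten give

$$s(I-T_{\xi/s})v+s^dg(p)=0 .$$

The first term is orthogonal to $\mathcal V_p$ and the second is not, a contradiction.

So $s=0$ at every zero. Then $\xi,w,y$ vanish too, and $f(x)=\|v\|^2>0$ unless $x=0$. $\square$

**Proof of Nonexistence** Since $Z\subset\operatorname{int}D$, there are continuous functions $\mu_j>0$ on $Z$ with $\sum_j\mu_j(p)=1$ and $\sum_j\mu_j(p)p_j=p$. Indeed, they exist locally because the vectors $(1,p_j)$ span $\mathbb R^{16}$, and a partition of unity joins the local choices.

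Write $\zeta=(\xi,w,y,v)$ and $G(\zeta)=h(1,\zeta)$. The points

$$\zeta(p)=\big(p,\sqrt{\mu_1(p)},\dots,\sqrt{\mu_N(p)},0\big),\qquad p\in Z,$$

are zeros of $G$. We compute the range of $G'(\zeta(p))$. Variations of $\xi,w,y$ produce arbitrary values of the first 18 components, and they do not affect the last ten because $v=0$. Variations of $v$ affect only the last ten, where they produce the range of $I-T_\xi$. Hence

$$\operatorname{range}G'(\zeta(p))=\mathbb R^{18}\times\mathcal V_p^\perp .$$

The rank is constant, so the Moore–Penrose inverse $A_p$ of $G'(\zeta(p))$ is continuous in $p$. Its kernel is $\{0\}\times\mathcal V_p$.

Put $G_t(\zeta)=t^{-2}\tilde h(t,t\zeta)$. On bounded sets $G_t\to G$ uniformly as $t\to+0$. The derivatives $G_t'$ have a common Lipschitz constant, because $\tilde h$ is $C^{1,1}$. It follows that also $G_t'\to G'$ uniformly on bounded sets.

Consider the map

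$$\eta\mapsto\eta-A_pG_t(\zeta(p)+\eta)$$

on the closed ball of radius $\delta$ in the range of $A_p$. For small $\delta$, and then all small $t$, it is a contraction of this ball into itself with constant $1/2$, uniformly in $p$. Its fixed point $\eta_t(p)$ is continuous in $p$ and tends to zero uniformly as $t\to+0$.

At the fixed point, $G_t(\zeta(p)+\eta_t(p))\in\ker A_p$. This is a continuous section of $\mathcal V$ over $Z$, so by Lemma 5 it vanishes at some $p$. For every small $t>0$ we have thus found a zero $x=t\,(1,\zeta(p)+\eta_t(p))$ of $\tilde h$. It satisfies $\|x\|=O(t)$ and $f(x)=t^2(-1+o(1))$. $\square$

## 5 Higher-order conditions and vector problems

We return to problem (1) with a general cone $C$. As in [16], $0$ is a *w-minimizer* if $f(x)-f(0)\notin-\operatorname{int}C$ for all feasible $x$ near $0$. Definition 1 is now read with w-minimizers.

**Corollary 1** *Fix $k\ge2$ and a closed convex cone $C\neq\mathbb R^m$ with nonempty interior.*

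*(a) For $n=28$ and $q=25$, the exact necessary condition of order $k$ is not semialgebraic, either for polynomial or for analytic problems.*

*(b) Let $\mathcal F$ contain the polynomial maps and be contained in $C^{1,1}$. For $q=28$ and variable $n$, the rational $k$-jets that are not admissible in $\mathcal F$ do not form a recursively enumerable set. In particular the exact condition is undecidable. Every decidable necessary condition accepts infinitely many rational jets that are not admissible.*

**Proof** Choose a rational $e\in\operatorname{int}C$. Then $e\notin-C$, since $C\neq\mathbb R^m$. For the quadratic data of Theorems 1 and 2, regard $(fe,h)$ as a $k$-jet.

In the Existence cases, $f(x)e\notin-C$ at every feasible $x\ne0$ of the completed problem. So the jet is admissible in the polynomial class. In the Nonexistence cases, every objective $fe+o(\|x\|^2)$ eventually takes values in $-\operatorname{int}C$ along a descent sequence. So the jet is not admissible.

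(a) The jets $(fe,h_\kappa)$ form a segment. By Theorem 1 the admissible ones form a countable dense subset of it. A semialgebraic subset of a segment is a finite union of points and intervals, so this subset is not semialgebraic.

(b) By Theorem 2, an enumeration of the inadmissible jets would give an enumeration of the unsolvable systems (9). The solvable systems can be enumerated too, so solvability would be decidable. If a decidable necessary condition accepted only finitely many inadmissible rational jets, removing them would decide the exact condition. $\square$

The proof of (a) gives more. A semialgebraic necessary condition for polynomial problems must accept $(fe,h_\kappa)$ for all but finitely many $\kappa\in(0,1)$, although only countably many of these jets are admissible.

For a fixed degree, the existence of a polynomial completion with a minimizer of the scalar problem is a semialgebraic and decidable property. Hence in Theorem 1 each degree suffices for only finitely many $\kappa$. In Theorem 2 the degree required has no computable bound in terms of the jet.

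Two questions are not settled here. We have not determined the least numbers of constraints for which these phenomena occur. Nor do we know whether, for fixed $n$ and $q$, the exact condition for $C^\infty$ or $C^{1,1}$ data is semialgebraic.
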